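\documentclass[12pt,a4paper,fleqn]{scrartcl}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newcommand{\Ex}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assA}{Assumption}
\numberwithin{equation}{section}

\title{Discrete Outcome Regression with Selectively Missing Covariates and a Smooth First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\footnotesize We study the regression of a finitely valued outcome on $d$ continuous covariates that are missing not at random. The selection probability is an arbitrary function of outcome and covariates, bounded away from zero. An instrument is excluded from selection but has a direct effect on the outcome. We show that smoothness of the first stage, which makes existing instrumental variable methods ill-posed, can take the place of completeness. The regression is identified when the effect of the instrument on the outcome is, in a precise sense, less smooth in the covariates than the first stage. For a binary outcome, three instrument values then suffice in any dimension. Suppose the outcome equation has H\"older smoothness $\alpha>d/2$ and satisfies a roughness condition of order $\beta>\alpha$, as almost every such equation does, and suppose the first stage has Sobolev smoothness $\gamma>\beta$. We determine the minimax rate for $\gamma>2\beta$, and we prove that the complete-data rate $n^{-\alpha/(2\alpha+d)}$ is attainable if and only if $2\beta/(\gamma-\beta)+d/\gamma\le d/\alpha$. A sufficiently ill-posed first stage thus removes the cost of selection. With a Gaussian polynomial first stage and a logit outcome equation, one break between two polynomial pieces of the index is enough for the complete-data rate and for asymptotically normal inference.}
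\end{abstract}
{\small \noindent Keywords: nonignorable nonresponse, shadow variable, partial completeness, ill-posedness, minimax rate, series estimation.}

\section{Introduction}

People who withhold a covariate such as their income are rarely a random part of a sample. Their decision may depend on the value they withhold and also on the outcome under study. Neither listwise deletion nor a missing at random correction then recovers the regression function $g(x)=\Ex[Y|X^*=x]$. The usual remedy is an instrument $W$, or shadow variable, that is unrelated to selection given $(Y,X^*)$. It turns the inverse selection probability into the solution of an integral equation of the first kind. Uniqueness of the solution calls for completeness, which is impossible when $W$ is finitely valued and $X^*$ is continuous. Moreover, the equation becomes harder to solve as the first stage, that is, the relation between $W$ and $X^*$, becomes smoother.

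\citet{BH} asked whether $g$ can escape these difficulties. They observed that $g$ depends on selection only through a fractional probability weight (FPW), introduced a partial completeness condition to identify this weight, and stated that their estimator attains the complete-data rate. They also noted that $W$ need not be excluded from the outcome equation. Example \ref{ex:log} below shows that the stated rate cannot hold uniformly under their assumptions: if $W$ is excluded from the outcome equation, every estimator can be logarithmically slow.

In this paper we show, for discrete outcomes, that a direct effect of $W$ on $Y$ can reverse the role of ill-posedness. The argument is easiest to see for a binary outcome and a three-valued instrument. Complete cases reveal the two distributions of $W$ given $X^*=x$ and $Y=0,1$. These are two points in a plane. The distribution of $W$ given $X^*=x$ lies on the line through them, and its position on the line is $g(x)$. Ill-posedness of the first stage means that this point moves very smoothly with $x$. If the direction of the line is less smooth, only one smooth path meets all the lines, and $g$ is identified. The smoother the path, the more precisely it can be estimated.

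We obtain three main results, none of which restricts the form or the smoothness of the selection probability. First, we characterize identification under a smooth first stage. The condition is a version of partial completeness in which ``equal to zero'' is replaced by ``smooth''. Second, we construct a series estimator and derive upper and lower bounds for H\"older outcome equations that obey a roughness condition. Almost every H\"older equation obeys it. The bounds give the exact degree of first stage smoothness above which the rate of \citet{Stone} is attainable. Third, for first stages as smooth as the Gaussian one, roughness can be replaced by breaks between analytic pieces, and a single break suffices in a logit model. The first step then converges at nearly the parametric rate and does not affect the limit distribution.

Our paper is related to several lines of work. Nonparametric identification by shadow variables rests on completeness in \citet{DH}, \citet{BMS}, \citet{YWD} and \citet{ZWY}, while \citet{MT} treat missing covariates in parametric and semiparametric models. Without completeness, \citet{LMT} and \citet{Bennett} estimate mean functionals that satisfy a representer condition, and \citet{CSX} derive bounds. These results do not point identify a regression function of continuous covariates from a finitely valued instrument under unrestricted selection. The closest identification arguments are those of \citet{DG} and \citet{ED}, who correct for selection in discrete models by an independence restriction in the population; see also \citet{CC} for case-control studies. In our notation, such a restriction makes the first stage constant. We allow it to be an unknown smooth function.

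Several of our tools have precedents. The separation of a rough from a smooth component is used to identify a slope under spatial confounding by \citet{Pac} and \citet{DS}. Our identifying equation has the form of the optical flow constraint of \citet{LK}. Our roughness condition resembles the self-similarity condition of \citet{GN}, and we combine sample splitting with undersmoothing as in \citet{NR}.

Section \ref{s:id} treats identification. Section \ref{s:est} introduces the estimator and gives its rates and limit distribution. Proofs are in Appendix \ref{app:proofs} and auxiliary results in Appendix \ref{app:tech}. Appendix \ref{app:ext} shows that, with a continuous instrument, a logit model needs neither roughness nor a break.

\section{Nonparametric Identification}\label{s:id}
Subsection \ref{ss:setup} states the model and gives primitive conditions for the identifying assumption. Subsection \ref{ss:id} shows that this assumption is sufficient and essentially necessary.

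\subsection{Setup and Main Assumptions}\label{ss:setup}
The covariates $X^*$ have a density $f$ on $\cX=[0,1]^d$. The outcome $Y$ takes the values $0,\dots,J-1$, where $J\ge2$, and the instrument $W$ takes the values $0,\dots,J$. A richer instrument can be cut into $J+1$ cells, which preserves the exclusion restriction below. We observe $(D,Y,W,X)$, where $D$ is the selection indicator and $X=DX^*$. Define
\begin{align*}
q_y(x)&=\PP(Y=y|X^*=x), & G_{wy}(x)&=\PP(Y=y|X^*=x,W=w),\\
r_w(x)&=\PP(W=w|X^*=x), & K_{wy}(x)&=\PP(W=w|X^*=x,Y=y).
\end{align*}
We call the vector $r$ the \emph{first stage} and the $(J+1)\times J$ matrix $G$ the \emph{outcome equation}. We have $g=\sum_y yq_y$ and $K=\diag(r)\,G\,\diag(q)^{-1}$. The columns of $K$ are denoted by $k_y$. In $\R^{J+1}$, the unit vectors are $e_w$ and the vector of ones is $\iota$. We write $|\cdot|$ for the Euclidean or spectral norm and $\|\cdot\|$ for the Lebesgue $L^2$ norm. Functions that agree almost everywhere are identified.

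\begin{assA}[Exclusion Restriction]\label{A:excl}
$\PP(D=1|Y,X^*,W)=\varphi(Y,X^*)$ for some measurable function $\varphi$.
\end{assA}

\begin{assA}[Overlap and Direct Effect]\label{A:pos}
For some $c_0>0$ and all $(x,y,w)$: (i) $c_0\le f(x)\le1/c_0$, and $\varphi(y,x)$, $r_w(x)$ and $G_{wy}(x)$ are at least $c_0$; (ii) the smallest singular value of $G(x)$ is at least $c_0$.
\end{assA}
For a binary outcome, part (ii) says that $\PP(Y=1|X^*=x,W=w)$ varies with $w$ at every $x$. The effect need not be causal. We do not require $W$ to be correlated with $X^*$.

Let $\cS$ be one of the following classes of functions on $\cX$: the $L^2$ Sobolev space $\cS^\gamma$ of order $\gamma>d/2$, the infinitely differentiable functions, or the real analytic functions. Each class contains the polynomials and is closed under sums, products and division by members that are bounded away from zero.

\begin{assA}[Smooth First Stage]\label{A:smooth}
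$r_w\in\cS$ for all $w$.
\end{assA}

\begin{rem}[Relation to ill-posedness]\label{rem:link}
Let $W$ be obtained by cutting an instrument $W^\circ$, and let $T\phi=\Ex[\phi(X^*)|W^\circ]$. Ill-posedness of degree at least $\gamma$ is commonly expressed by the link condition
\[
\big(\Ex[(T\phi)^2]\big)^{1/2}\le C\sup\Big\{\int\phi\,a:\ \|a\|_{\cS^\gamma}\le1\Big\};
\]
see \citet{CR}. The left hand side bounds $|\int\phi fr_w|$, so $fr_w\in\cS^\gamma$ by duality. Summing over $w$ gives $f\in\cS^\gamma$, and hence $r_w\in\cS^\gamma$. Thus the condition that drives the usual lower bounds for inverse problems implies Assumption \ref{A:smooth}.
\end{rem}

\begin{assA}[Partial Completeness Modulo $\cS$]\label{A:pc}
If $\phi$ is bounded and the function $x\mapsto\Ex[\phi(Y,x)|X^*=x,W=w]$ belongs to $\cS$ for every $w$, then $\phi(y,x)$ does not depend on $y$.
\end{assA}
The conclusion is the same as in the partial completeness condition of \citet{BH}. Their premise is $\Ex[\phi(Y,X^*)|Y,W]=0$, whereas ours involves the outcome equation alone. The next result makes it explicit for binary outcomes. Let $\Lambda$ be the logistic distribution function.

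\begin{prop}\label{prop:prim}
Let $J=2$, let $G_w:=G_{w1}$ be continuous with $G_1(x)\neq G_0(x)$ for all $x$, and put $\chi=(G_2-G_0)/(G_1-G_0)$.

(i) Assumption \ref{A:pc} holds if and only if there is no nonzero $a\in\cS$ with $a\chi\in\cS$.

(ii) Suppose that
\begin{equation}\label{eq:logit}
\PP(Y=1|X^*=x,W=w)=\Lambda\big(h(x)+\theta_w\big)
\end{equation}
with distinct $\theta_0,\theta_1,\theta_2$. Then Assumption \ref{A:pc} holds if there is no open ball on which $h$ has the smoothness of $\cS$. If $d=1$ and $\cS$ is the analytic class, it holds if and only if $h$ is not analytic on $[0,1]$.
\end{prop}
In model \eqref{eq:logit}, selection on the outcome shifts the index $h$ and leaves the logit form intact \citep{PP}. Identification therefore does not come from the link function, and we never assume that the link is known. On the other hand, an additive probability model $G_w=h(x)+\theta_w$ has constant $\chi$ and violates Assumption \ref{A:pc}.

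\subsection{Nonparametric Identification via the First Stage}\label{ss:id}
By Assumption \ref{A:excl}, $k_y(x)=\Ex[e_W|X=x,Y=y,D=1]$. Hence $K$ is identified from the complete cases, and so is the vector $\nu(x)$ of cofactors defined by
\[
\nu(x)'v=\det\big(v,k_0(x),\dots,k_{J-1}(x)\big),\qquad v\in\R^{J+1}.
\]
The law of total probability gives $r=Kq$. Consequently,
\begin{equation}\label{eq:key}
\nu(x)'r(x)=0\quad\text{and}\quad\iota'r(x)=1 .
\end{equation}
At each $x$ these are two equations in $J+1$ unknowns. Smoothness of $r$ has to supply the rest.

\begin{theo}\label{thm:id}
Consider the model given by Assumptions \ref{A:excl}--\ref{A:smooth}, with $c_0$ unspecified.

(i) Under Assumption \ref{A:pc}, $r$ is the only solution of \eqref{eq:key} with components in $\cS$. Thus $q=(K'K)^{-1}K'r$ and $g$ are identified from the complete cases.

(ii) If Assumption \ref{A:pc} fails and $\sup\varphi<1$, then $q$ is not identified from the distribution of $(D,Y,W,X)$.
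\end{theo}
Part (i) also identifies the FPW function, which equals $q_y(x)/\PP(Y=y|X=x,D=1)$. The number $J+1$ of instrument values cannot be lowered. With $J$ values, Assumption \ref{A:pos} makes $G(x)$ invertible, so Assumption \ref{A:pc} fails and the proof of part (ii) applies.

\section{The Series Estimator and its Asymptotic Properties}\label{s:est}
We define the estimator in Subsection \ref{ss:est}, derive its rates and their optimality in Subsection \ref{ss:rate}, and turn to inference in Subsection \ref{ss:inf}.

\subsection{Estimation}\label{ss:est}
Let $C^\alpha$ denote the H\"older space of order $\alpha$ on $\cX$.
\begin{assA}\label{A:hold}
We observe $n$ independent copies of $(D,Y,W,X)$. The entries of $K$ have $C^\alpha$ norm at most $R$, where $\alpha>d/2$.
\end{assA}
This holds for some $R$ if $r$ and $G$ belong to $C^\alpha$. It places no condition on $f$ or $\varphi$.

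For $1/b\in\mathbb N$, divide $\cX$ into cubes of side $b$. On each cube, regress $e_{W_i}$ by least squares on the polynomials in $X_i$ of degree at most $\lfloor\alpha\rfloor$, using the complete cases with $Y_i=y$. This gives an estimator $\sum_il_{yi}(x)e_{W_i}$ of $k_y(x)$. We use it three times:
\begin{itemize}
\item $\widehat K$ is computed from the whole sample with $b\asymp n^{-1/(2\alpha+d)}$;
\item $\widetilde\nu$ is the cofactor vector computed from the first half of the sample with the same $b$;
\item $\widehat\nu$ is the cofactor vector computed from the second half with $b\asymp n^{-1/(2\alpha)}$.
\end{itemize}
The undersmoothed estimator $\widehat\nu$ is noisy but nearly unbiased. We insert it in \eqref{eq:key} and use $\widetilde\nu$ to build weights.

Let $\cU\subset\cV$ be finite dimensional spaces of bounded functions $v:\cX\to\R^{J+1}$ with $\iota'v=0$. Let $u_1,\dots,u_N$ be an orthonormal basis of $\cU$. Put $z_j=\widetilde\nu'v_j$, where $v_j\in\cV$ solves
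\begin{equation}\label{eq:instr}
\int(\widetilde\nu'v_j)(\widetilde\nu'v)=\int u_j'v\qquad\text{for all }v\in\cV .
\end{equation}
With $\bar r=\iota/(J+1)$, the first stage estimator $\widehat r\in\bar r+\cU$ solves the linear system
\begin{equation}\label{eq:rhat}
\int z_j\,\widehat\nu'\widehat r=0,\qquad j=1,\dots,N .
\end{equation}
We set $\widehat r=\bar r$ if one of these systems is singular. Finally, $\widehat q(x)$ minimizes $|\widehat r(x)-\widehat K(x)p|$ over probability vectors $p$, and $\widehat g=\sum_yy\,\widehat q_y$.

The two spaces have different tasks. The smaller one determines the number of estimated parameters. The larger one protects the weights against the approximation error of the smaller one. Only complete cases are used, so the upper bounds below remain valid when $Y$ is missing together with $X^*$.

\subsection{Rate of Convergence}\label{ss:rate}
The strength of identification on the sieve is measured by
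\[
\kappa(\cV)=\inf_{v\in\cV,\,v\ne0}\|\nu'v\|/\|v\| .
\]
We also write $\zeta=\sup_{u\in\cU,\,u\ne0}\|u\|_\infty/\|u\|$, and $\delta_n=n^{-\alpha/(2\alpha+d)}$ for the complete-data rate.

\begin{theo}\label{thm:gen}
Let Assumptions \ref{A:excl}, \ref{A:pos} and \ref{A:hold} hold. Let $0<\kappa_n\le\kappa(\cV)$ satisfy $\delta_n\sqrt{\log n}=o(\kappa_n)$ and $\zeta^2N=o(n\kappa_n^2)$. Then, for any nonrandom $r_\cU\in\bar r+\cU$ and $r_\cV\in\bar r+\cV$ with $\|r_\cU\|_\infty=O(1)$,
\begin{align*}
\|\widehat r-r\|&=O_p\Big(\|r-r_\cU\|+\kappa_n^{-1}\big(\|r-r_\cV\|+\sqrt{N/n}\big)\Big),\\
\|\widehat g-g\|&\le C\|\widehat r-r\|+O_p(\delta_n).
\end{align*}
These bounds are uniform over distributions that satisfy the conditions with the same constants and the same $\kappa_n$.
\end{theo}

\paragraph{The mildly ill-posed case.}
For $H\in\{1,1/2,1/4,\dots\}$, let $\cV_H$ consist of the functions $v$ with $\iota'v=0$ that are polynomials of degree at most $\lfloor\gamma\rfloor$ on each dyadic cube of side $H$.

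\begin{assA}\label{A:mild}
For some $\gamma>\beta>\alpha$: (i) $\|r_w\|_{\cS^\gamma}\le R$ for all $w$; (ii) $\kappa(\cV_H)\ge c_0H^\beta$ for all dyadic $H\le c_0$.
\end{assA}
Part (ii) is the roughness condition. For a binary outcome, it says roughly that on cubes of side $H$ the ratio $\chi$ stays at a distance of order at least $H^\beta$ from quotients of smooth functions. Proposition \ref{prop:gen} shows that this is the typical case. Let $\mathcal P$ be the class of distributions that satisfy Assumptions \ref{A:excl}, \ref{A:pos}, \ref{A:hold} and \ref{A:mild}, and put
\[
\rho_n=n^{-1/\left(2+\frac{2\beta}{\gamma-\beta}+\frac d\gamma\right)},\qquad\epsilon_n=\max(\delta_n,\rho_n).
\]

\begin{theo}\label{thm:mild}
Let $d/2<\alpha<\beta<\gamma$.

(i) Suppose $\gamma>2\beta$. Take $\cU=\cV_B$ and $\cV=\cV_H$ with $B\asymp\epsilon_n^{1/\gamma}$ and $H\asymp\epsilon_n^{1/(\gamma-\beta)}$. Then $\|\widehat g-g\|=O_p(\epsilon_n)$ uniformly over $\mathcal P$.

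(ii) If $c_0$ is small enough and $R$ is large enough, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check g}\ \sup_{\mathcal P}\ \PP\big(\|\check g-g\|\ge c\,\epsilon_n\big)>0,
\]
where $\check g$ ranges over all estimators based on the complete and the incomplete cases.

(iii) For such $c_0$ and $R$, the rate $\delta_n$ is attainable uniformly over $\mathcal P$ if and only if
\begin{equation}\label{eq:thr}
\frac{2\beta}{\gamma-\beta}+\frac d\gamma\le\frac d\alpha .
\end{equation}
\end{theo}
The exponent of $1/\rho_n$ increases to $1/2$ as $\gamma$ grows. By Remark \ref{rem:link}, the upper bound applies to first stages that are ill-posed of degree $\gamma$, so it improves with the degree of ill-posedness. The lower bound refers to a $(J+1)$-valued instrument. For $\beta<\gamma\le2\beta$ it excludes the rate $\delta_n$, but we do not know the minimax rate in that range.

\begin{prop}\label{prop:gen}
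Let $\alpha<\beta<\gamma$. There are matrix functions $S_1,\dots,S_p$ with entries in $C^\alpha$ and zero row sums that have the following property. Take any first stage $r$ and outcome equation $G$ with entries in $C^\alpha$. For Lebesgue almost every $t\in\R^p$ such that $r$ and $G+\sum_it_iS_i$ satisfy Assumption \ref{A:pos}, this pair also satisfies Assumption \ref{A:mild} (ii), for some $c_0>0$ depending on $t$.
\end{prop}
Roughness thus holds for almost every H\"older outcome equation in the sense of \citet{HSY}. Suppose that $\gamma>\alpha>d/2$ and $2\alpha/(\gamma-\alpha)+d/\gamma<d/\alpha$. Then $\cS^\gamma\subset C^\alpha$, and \eqref{eq:thr} holds for $\beta$ close to $\alpha$. Under Assumptions \ref{A:excl} and \ref{A:pos}, the estimator therefore attains the complete-data rate for every first stage in $\cS^\gamma$, almost every outcome equation in $C^\alpha$, and every selection probability. For a scalar covariate and Lipschitz outcome equations, the condition reads $\gamma>2+\sqrt3$.

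\paragraph{The severely ill-posed case.}
If the first stage is entire, the outcome equation need not be rough everywhere.

\begin{assA}\label{A:sev}
(i) The first stage extends to an entire function on $\mathbb C^d$ with $|r(z)|\le A\exp(|z|^A)$ for some $A\ge1$. (ii) There are open balls $O_1,\dots,O_m\subset\cX$ and functions $\nu_1,\dots,\nu_m$, real analytic near $\cX$, such that $\nu=\nu_i$ on $O_i$ and the vectors $\iota,\nu_1(x_0),\dots,\nu_m(x_0)$ span $\R^{J+1}$ for some $x_0\in\cX$.
\end{assA}
Part (i) holds if $W$ is obtained by cutting $\mu(X^*)+\varepsilon$ into intervals, where $\mu$ is a polynomial and $\varepsilon$ is an independent normal error. Given part (i), part (ii) holds in model \eqref{eq:logit} as soon as $h$ agrees with two different polynomials $h_1$ and $h_2$ on two balls. To see this, compute $\nu_i$ from $h_i$. At a point where $h_1\ne h_2$, the two values of $\chi$ differ by \eqref{eq:moeb}. Hence $\nu_1$ and $\nu_2$ span the plane orthogonal to $r$, which does not contain $\iota$. A spline with one genuine knot is an example. Outside the two balls, $h$ may be any function in $C^\alpha$, and the estimator does not use their location.

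\begin{theo}\label{thm:sev}
Let Assumptions \ref{A:excl}, \ref{A:pos}, \ref{A:hold} and \ref{A:sev} hold. Let $\cU=\cV$ consist of the polynomials $v$ with $\iota'v=0$ and degree at most $L=\lceil\log n/\sqrt{\log\log n}\,\rceil$. Then
\[
\|\widehat r-r\|_\infty=O_p(n^{-1/2+\eta})\ \text{ for every }\eta>0,\qquad\text{and}\qquad\|\widehat g-g\|=O_p(\delta_n).
\]
\end{theo}

The direct effect of the instrument cannot be dropped. The following example adapts the deconvolution argument of \citet{FT}.

\begin{example}\label{ex:log}
Let $(X^*,W)$ have the density
\[
f_{XW}(x,w)=1+\tfrac12\sum_{l\ge1}2^{-l^2}\cos\big(2\pi l(x-w)\big)
\]
on $[0,1]^2$. This function is entire of order two, and the associated integral operator is injective. Let $Y$ be binary and independent of $W$ given $X^*$, so that $W$ is complete for $X^*$ given $Y$. Compare $g=1/2$ with $g(x)=1/2+l^{-\alpha}\cos(2\pi lx)/8$, and in both cases let $\varphi(y,x)=1/(4q_y(x))$. The $C^\alpha$ norms of $g$ and $\varphi$ are bounded uniformly in $l$. The complete cases have subdensity $f_{XW}/4$ under both distributions. The incomplete cases have subdensity $1/4$ under the first, and one within $2^{-l^2}$ of this under the second. For $l=\lceil\sqrt{2\log_2n}\,\rceil$, the total variation distance between the two samples is $O(1/n)$. No estimator is therefore uniformly faster than $(\log n)^{-\alpha/2}$.
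\end{example}
In particular, the rate in Theorem 3.1 of \citet{BH} cannot be uniform under completeness and smoothness alone. Their bound for the effect of the estimated weights controls a centered empirical process but not its mean, and the mean carries the error of the inverse problem.

\subsection{Pointwise Inference}\label{ss:inf}
In the setting of Theorem \ref{thm:sev}, standard errors can be computed as if the first stage were known. Fix $x\in\cX$ and suppress it in the notation. Let $\widehat\Delta$ have the columns $\widehat k_y-\widehat k_0$ for $y=1,\dots,J-1$, and put $\widehat a=\widehat\Delta(\widehat\Delta'\widehat\Delta)^{-1}(1,\dots,J-1)'$. With the least squares weights $l_{yi}$ that define $\widehat K$, let
\[
\widehat{\mathsf v}=\sum_y\widehat q_y^{\,2}\ \widehat a'\big(\diag(\widehat k_y)-\widehat k_y\widehat k_y'\big)\widehat a\ \sum_il_{yi}^2 .
\]

\begin{theo}\label{thm:clt}
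Let the assumptions of Theorem \ref{thm:sev} hold, and compute $\widehat K$ with $b\asymp n^{-t}$, where $1/(2\alpha+d)<t<1/d$. Then $\widehat{\mathsf v}^{-1/2}\big(\widehat g(x)-g(x)\big)\stackrel d\to\mathcal N(0,1)$.
\end{theo}

\section{Conclusion}
For a discrete outcome, an instrument that affects the outcome directly can identify the regression on selectively missing covariates without completeness and without a model for selection. What is needed is a first stage that is smoother than the effect of the instrument. Under our roughness condition, inequality \eqref{eq:thr} says exactly how much smoother it must be for selection to cost nothing in the rate of convergence. Our results do not cover continuous outcomes, and the tuning parameters depend on the smoothness indices. These two points and the minimax rate for $\beta<\gamma\le2\beta$ remain open.

\appendix
\section{Proofs}\label{app:proofs}
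Below, $c$ and $C$ are positive constants that may change from line to line. For a box $Q$ we write $\|F\|_Q^2=|Q|^{-1}\int_Q|F|^2$.

\begin{proof}[\textsc{Proof of Proposition \ref{prop:prim}}]
(i) Write $\phi(y,x)=\phi_0(x)+y\psi(x)$. Its conditional means are $\phi_0+\psi G_w$. If they belong to $\cS$, so do $a=\psi(G_1-G_0)$ and $a\chi$, and $a$ is nonzero exactly when $\psi$ is. Conversely, given a nonzero $a\in\cS$ with $a\chi\in\cS$, take $\psi=a/(G_1-G_0)$ and $\phi_0=-\psi G_0$. The conditional means are then $0$, $a$ and $a\chi$.

(ii) A direct calculation gives
\begin{equation}\label{eq:moeb}
\chi=\frac{e^{\theta_2}-e^{\theta_0}}{e^{\theta_1}-e^{\theta_0}}\cdot\frac{1+e^{h+\theta_1}}{1+e^{h+\theta_2}} .
\end{equation}
This is an analytic function of $h$ with nonvanishing derivative, so $\chi$ and $h$ have the same local smoothness. If $a$ is as in (i), then $\chi=(a\chi)/a$ has the smoothness of $\cS$ on any ball where $a$ is bounded away from zero. This proves the first claim. The second follows from (i), because a continuous quotient of analytic functions of one variable is analytic and, conversely, one may take $a=1$.
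\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:id}}]
(i) The smallest singular value of $K$ is at least $c_0^2$. Let $v$ solve \eqref{eq:key} and have components in $\cS$. Then $v=Kp$ for a bounded function $p$ with $\sum_yp_y=1$. For $\phi(y,x)=p_y(x)/q_y(x)$ we obtain
\[
\Ex[\phi(Y,x)|X^*=x,W=w]=\sum_yG_{wy}\frac{p_y}{q_y}=\frac{v_w}{r_w}\in\cS .
\]
By Assumption \ref{A:pc}, $p(x)$ is proportional to $q(x)$. Both vectors sum to one, so $p=q$ and $v=r$.

(ii) Let $\phi$ violate Assumption \ref{A:pc}, and let $s_w\in\cS$ be its conditional means. After subtracting $\sum_wr_ws_w\in\cS$ from $\phi$, we may assume that $\Ex[\phi|X^*]=0$, while $\phi\neq0$. The condition $\Ex[P(X^*)\phi(Y,X^*)|Y,W]=0$ consists of finitely many linear equations, so some nonzero polynomial $P$ satisfies it. Put $u=1+tP\phi$ for small $t\ne0$. Multiply the density of $(X^*,Y,W)$ by $u$ and divide $\varphi$ by $u$.

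This leaves the subdensity of the complete cases and the distribution of $(Y,W)$ unchanged, and hence the whole observed distribution. The density $f$ is also unchanged. The new first stage is $r_w(1+tPs_w)\in\cS$. For small $t$, we have $\varphi/u\le1$ and Assumption \ref{A:pos} holds with a smaller constant. The new outcome probabilities are $q_yu$, and they differ from $q_y$ because $P\ne0$ almost everywhere.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:gen}}]
\textbf{Step 1: the weights.} By Lemma \ref{lem:ls} (ii), $\|\widetilde\nu-\nu\|_\infty=O_p(\delta_n\sqrt{\log n})=o_p(\kappa_n)$. We work on the event that this norm is at most $\kappa_n/2$. There $\|\widetilde\nu'v\|\ge\kappa_n\|v\|/2$ on $\cV$, so \eqref{eq:instr} has a unique solution. Let $u=\sum_jt_ju_j$, $v_u=\sum_jt_jv_j$ and $z_u=\widetilde\nu'v_u$. Then
\[
\|z_u\|^2=\int u'v_u\le2\kappa_n^{-1}\|u\|\,\|z_u\| .
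\]
Hence $\|z_j\|\le2/\kappa_n$, and the operator $ZF=\sum_j(\int z_jF)\,u_j$ from $L^2$ to $\cU$ has norm at most $2/\kappa_n$. By \eqref{eq:instr}, $Z(\widetilde\nu'v)=\Pi v$ for $v\in\cV$, where $\Pi$ is the orthogonal projection on $\cU$. Therefore
\begin{equation}\label{eq:Z}
\sup_{v\in\cV,\,\|v\|=1}\|Z(\nu'v)-\Pi v\|\le2\kappa_n^{-1}\|\widetilde\nu-\nu\|_\infty=o_p(1).
\end{equation}

\textbf{Step 2: the linear system.} Define $\mathsf Au=Z(\widehat\nu'u)$ for $u\in\cU$. The $z_j$ depend only on the first half of the sample, and $\sum_l|u_l(x)|^2\le(J+1)\zeta^2$. By Lemma \ref{lem:ls} (iii) and Markov's inequality, the squared Hilbert--Schmidt norm of $u\mapsto Z((\widehat\nu-\nu)'u)$ is
\[
\sum_{j,l}\Big(\int z_ju_l'(\widehat\nu-\nu)\Big)^2=O_p\Big(\frac{\zeta^2N}{n\kappa_n^2}\Big)=o_p(1).
\]
Together with \eqref{eq:Z}, this shows that $\mathsf A$ is within $o_p(1)$ of the identity in operator norm.

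\textbf{Step 3: the first stage.} Equation \eqref{eq:rhat} reads $Z(\widehat\nu'\widehat r)=0$. Since $\nu'r=0$,
\[
-\mathsf A(\widehat r-r_\cU)=Z\big(\nu'(r_\cU-r_\cV)\big)+Z\big(\nu'(r_\cV-r)\big)+Z\big((\widehat\nu-\nu)'r_\cU\big).
\]
As $r_\cU-r_\cV\in\cV$, the first term is $O_p(\|r_\cU-r_\cV\|)$ by \eqref{eq:Z}. The second has norm at most $C\|r-r_\cV\|/\kappa_n$. The squared norm of the third is $\sum_j(\int z_jr_\cU'(\widehat\nu-\nu))^2=O_p(N/(n\kappa_n^2))$, by Lemma \ref{lem:ls} (iii) and the bound on $\|r_\cU\|_\infty$. Since $\kappa_n\le C$, the first claim follows.

\textbf{Step 4: the regression.} At every $x$, the definition of $\widehat q$ gives
\[
|\widehat K\widehat q-\widehat r|\le|\widehat Kq-\widehat r|\le|\widehat K-K|+|\widehat r-r| .
\]
Consequently,
\begin{equation}\label{eq:q}
c_0^2|\widehat q-q|\le|K\widehat q-r|\le2|\widehat K-K|+2|\widehat r-r| .
\end{equation}
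Lemma \ref{lem:ls} (ii) gives $\|\widehat K-K\|=O_p(\delta_n)$. All constants depend only on those in the assumptions.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:mild}}]
(i) Let $r_\cU$ and $r_\cV$ be the cubewise $L^2$ projections of $r$ on the polynomials of degree at most $\lfloor\gamma\rfloor$. They are uniformly bounded. The projection on cubes of side $H$ has $L^2$ error at most $CH^\gamma\|r\|_{\cS^\gamma}$ \citep{DuS}. Take $\kappa_n=c_0H^\beta\asymp\epsilon_n^{\beta/(\gamma-\beta)}$. Since $\beta/(\gamma-\beta)<1$ and $\epsilon_n\ge\delta_n$, we have $\delta_n\sqrt{\log n}=o(\kappa_n)$. Further, $N\asymp\zeta^2\asymp B^{-d}$, and $\epsilon_n\ge\rho_n$ yields
\[
\frac N{n\kappa_n^2}\le Cn^{-1}\epsilon_n^{-d/\gamma-2\beta/(\gamma-\beta)}\le C\epsilon_n^2,
\qquad
\frac{\zeta^2N}{n\kappa_n^2}\le C\epsilon_n^{2-d/\gamma}\to0 .
\]
Theorem \ref{thm:gen} now gives the rate $\delta_n+B^\gamma+H^{\gamma-\beta}+\epsilon_n\asymp\epsilon_n$.

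(ii) \textbf{Step 1: a family of distributions.} Let $s_1,\dots,s_{J-1}$ be the functions of Lemma \ref{lem:rough} with exponent $\beta$ and $\ell=\lfloor\gamma\rfloor$. Let $a_1,\dots,a_J$ be an orthonormal basis of $\iota^\perp$. For a small constant $\tau>0$ put $\Delta_0=0$ and
\[
\Delta_y=\tau(a_y+s_ya_J)\quad(1\le y<J),\qquad k_y=\bar r+\Delta_y-J^{-1}\sum_{y'}\Delta_{y'} .
\]
Given a function $\xi$ with $\|\xi\|_\infty\le1/(4J)$ and a function $\bar\Delta$ with $\iota'\bar\Delta=0$ and $\|\bar\Delta\|_\infty\le C\tau$, define a distribution by $f=1$ and
\begin{align*}
&q_0^\xi=J^{-1}-\xi,\qquad q_1^\xi=J^{-1}+\xi,\qquad q_y^\xi=J^{-1}\quad(y\ge2),\\
&k_y^\xi=k_y+\xi(\bar\Delta-\Delta_1),\qquad\varphi(y,\cdot)=1/(2Jq_y^\xi).
\end{align*}
Its regression function is $(J-1)/2+\xi$, and its first stage is $\bar r+\xi\bar\Delta$. The differences $k_y^\xi-k_0^\xi=\Delta_y$, $y\ge1$, do not depend on $\xi$ and are uniformly linearly independent. Thus Assumption \ref{A:pos} holds for small $c_0$. For $v=\sum_iv_ia_i$, column operations give
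\[
|\nu'v|=|\det(v,\bar r,\Delta_1,\dots,\Delta_{J-1})|=|\bar r|\,\tau^{J-1}\Big|v_J-\sum_{y=1}^{J-1}s_yv_y\Big| .
\]
So Assumption \ref{A:mild} (ii) follows from Lemma \ref{lem:rough}, applied on each cube.

\textbf{Step 2: divergences.} Suppose that $\xi$ is orthogonal to $1,s_1,\dots,s_{J-1}$, so that $\int\xi k_y=0$. The complete cases with $Y=y$ have subdensity $k_y^\xi/(2J)$. The incomplete cases with $Y=y$ have the probabilities $\int(q_y^\xi-1/(2J))\,k_y^\xi$, which differ from their values at $\xi=0$ by $\int(q_y^\xi-1/(2J))\,\xi(\bar\Delta-\Delta_1)$. At $\xi=0$ the subdensities and probabilities are bounded away from zero. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we find that the divergence of the sample from the one with $\xi=0$ is at most
\begin{equation}\label{eq:KL}
Cn\|\xi\|^2\|\bar\Delta-\Delta_1\|_\infty^2 .
\end{equation}

\textbf{Step 3: many hypotheses.} Fix $J+1$ smooth functions of unit $L^2$ norm with disjoint supports in $(0,1)^d$. Divide $\cX$ into cubes $Q$ of side $B$ and transport these functions to each $Q$ by translation and dilation of the argument. Some combination $\phi_Q$ of them, with a coefficient vector of length one, is orthogonal to the $J$ functions $1,s_1,\dots,s_{J-1}$. Let
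\[
\xi=c_1B^\sigma\sum_Q\omega_Q\phi_Q,\qquad\omega_Q\in\{0,1\},
\]
where $\sigma\in\{\alpha,\gamma\}$ and $c_1$ is small. The derivatives of $\xi$ of order $k$ are $O(B^{\sigma-k})$.

By the Varshamov--Gilbert bound there are $\exp(cB^{-d})$ such functions, including zero, at mutual distance at least $cc_1B^\sigma$. If their divergences from $\xi=0$ are at most a small multiple of $B^{-d}$, every estimator errs by half this distance under one of them, with probability bounded away from zero \citep[Lemma 2.9 and Theorem 2.5]{Tsy}. By \eqref{eq:KL} it is enough that $nB^{2\sigma+d}\|\bar\Delta-\Delta_1\|_\infty^2$ is bounded and $c_1$ is small.

First take $\sigma=\alpha$, $\bar\Delta=0$ and $B\asymp n^{-1/(2\alpha+d)}$. The first stage is constant and the $k_y^\xi$ are bounded in $C^\alpha$. This gives the lower bound $\delta_n$.

Next take $\sigma=\gamma$, $B\asymp\rho_n^{1/\gamma}$ and $H=\rho_n^{1/(\gamma-\beta)}$. Obtain $\bar\Delta$ from $\Delta_1$ by deleting the terms of $s_1$ with $\lambda^j>1/H$. Then $\bar\Delta-\Delta_1$ is bounded in $C^\alpha$, and hence so are the $k_y^\xi$. Also $\|\bar\Delta-\Delta_1\|_\infty\le CH^\beta$. Leibniz's rule for integer orders, followed by interpolation, gives
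\[
\|\xi\cos(2\pi\lambda^jx_1)\|_{\cS^\gamma}\le CB^\gamma\max(B^{-1},\lambda^j)^\gamma .
\]
Summing over $\lambda^j\le1/H$ with weights $\lambda^{-j\beta}$ yields $\|\xi\bar\Delta\|_{\cS^\gamma}\le C(1+B^\gamma H^{\beta-\gamma})\le C$. So all these distributions belong to $\mathcal P$. Finally, $nB^{2\gamma+d}H^{2\beta}\asymp1$ by the definition of $\rho_n$. This gives the lower bound $\rho_n$.

(iii) Inequality \eqref{eq:thr} is equivalent to $\rho_n\le\delta_n$. As $d/\alpha<2$, it implies $\gamma>2\beta$, so (i) applies. If it fails, then $\rho_n/\delta_n\to\infty$ and (ii) applies.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition \ref{prop:gen}}]
Fix $\beta_0\in(\alpha,\beta)$ and let $p_0=\dim\cV_1$. Choose $m$ with $m(\beta-\beta_0)>\beta p_0+d$, and take $s_1,\dots,s_m$ from Lemma \ref{lem:rough} with exponent $\beta_0$ and $\ell=0$. For each $w$, each $y\ge1$ and each $i\le m$, let $S_{wyi}$ have the entry $s_i$ at $(w,y)$, the entry $-s_i$ at $(w,0)$, and zeros elsewhere. Put $G^t=G+\sum t_{wyi}S_{wyi}$. By taking a countable union, we may restrict $t$ to a bounded set on which Assumption \ref{A:pos} holds with a fixed constant.

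Up to a factor that is bounded above and away from zero, $\nu'v$ equals
\[
F_t[v]=\det\big(v/r,\ \iota,\ G^t_{\cdot1},\dots,G^t_{\cdot J-1}\big),
\]
where $v/r$ is taken componentwise. Let $A_{wy}$ be the cofactor of the entry $G^t_{wy}$, $y\ge1$. It does not depend on the block $t_{wy}=(t_{wyi})_{i\le m}$, and $F_t[v]$ depends on this block only through the summand $A_{wy}\sum_it_{wyi}s_i$.

We claim that $\max_{w,y}|A_{wy}(x)|\ge c|v(x)|$ whenever $\iota'v(x)=0$. The columns $\iota,G^t_{\cdot1},\dots,G^t_{\cdot J-1}$ are linearly independent. If all cofactors of the column $G^t_{\cdot y}$ vanish, then $v/r$ lies in the span of the other ones. If this happens for every $y\ge1$, then $v/r$ is a multiple of $\iota$, and $\iota'v=0$ forces $v=0$. The claim follows by compactness.

Let $Q$ be a dyadic cube of small side $H$, and let $v$ be a polynomial of degree at most $\lfloor\gamma\rfloor$ with $\iota'v=0$ and $\|v\|_Q=1$. Then $|v|\ge1$ somewhere in $Q$, and $v$ has Lipschitz constant at most $C/H$ on $Q$. The functions $r$ and $G^t$ are equicontinuous. Divide $Q$ into a sufficiently large fixed number of equal subcubes. For every $t$, some $A_{wy}$ then satisfies $|A_{wy}|\ge c$ on the whole of some subcube $Q'$.

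Fix $(w,y,Q')$, and fix the blocks other than $t_{wy}$ so that this inequality holds. Lemma \ref{lem:rough}, applied on $Q'$, shows that the set of $t_{wy}$ with $\|F_t[v]\|_Q\le2H^\beta$ has diameter at most $CH^{\beta-\beta_0}$. By Fubini's theorem and a sum over $(w,y,Q')$,
\[
\operatorname{Leb}\big\{t:\|F_t[v]\|_Q\le2H^\beta\big\}\le CH^{m(\beta-\beta_0)} .
\]
The map $v\mapsto F_t[v]$ is linear and uniformly bounded, and the unit sphere of polynomials has a $cH^\beta$-net with at most $CH^{-\beta p_0}$ elements. There are $H^{-d}$ cubes. So the set of $t$ for which $\|F_t[v]\|_Q<H^\beta\|v\|_Q$ for some $Q$ and $v$ has measure at most $CH^{m(\beta-\beta_0)-\beta p_0-d}$. This is summable over dyadic $H$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:sev}}]
Let $r_\cU=r_\cV$ be the Taylor polynomial of $r$ of degree $L$ at zero. Apply Cauchy's estimate to $t\mapsto r(tx)$ on the circle $|t|=L^{1/A}/\sqrt d$. For large $n$ this gives
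\begin{equation}\label{eq:entire}
\|r-r_\cU\|_\infty\le\exp(-cL\log L)\le n^{-1}.
\end{equation}
Let $v\in\cV$ with $\|v\|=1$. By Lemma \ref{lem:an} (i), the functions $\nu_i'v$ are bounded by $e^{CL}$ on a fixed complex neighborhood of $\cX$. On $O_i$ they agree with $\nu'v$. Lemma \ref{lem:an} (ii) yields $\|\nu_i'v\|_\infty\le e^{CL}\|\nu'v\|^\vartheta$ for some $\vartheta>0$. On a fixed cube in $\cX$ near $x_0$, the spanning condition and $\iota'v=0$ give $|v|\le C\max_i|\nu_i'v|$. Another application of Lemma \ref{lem:an} (i) shows that $1=\|v\|\le e^{CL}\|\nu'v\|^\vartheta$.

Hence $\kappa(\cV)\ge e^{-CL}=n^{-o(1)}$. Moreover $N\le CL^d$, and $\zeta\le e^{CL}$ by Lemma \ref{lem:an} (i). Theorem \ref{thm:gen} applies and gives $\|\widehat r-r\|=O_p(n^{-1/2+\eta})$ for every $\eta>0$. Both claims follow, since $\|\widehat r-r\|_\infty\le\zeta\|\widehat r-r_\cU\|+n^{-1}$.
\end{proof}

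\begin{proof}[\textsc{Proof of Theorem \ref{thm:clt}}]
Put $\tau_n=(nb^d)^{-1/2}$. We have $b^\alpha=o(\tau_n)$, $\widehat K-K=O_p(\tau_n)$ at $x$, and $\widehat r-r=o_p(\tau_n)$ by Theorem \ref{thm:sev}. By \eqref{eq:q}, $\widehat q$ has positive entries with probability tending to one. On this event, $(\widehat q_1,\dots,\widehat q_{J-1})'=(\widehat\Delta'\widehat\Delta)^{-1}\widehat\Delta'(\widehat r-\widehat k_0)$. Let $a$ be the probability limit of $\widehat a$. Then
\[
\widehat g-g=\widehat a'(\widehat r-\widehat Kq)=-\sum_yq_y\sum_il_{yi}\,a'\big(e_{W_i}-k_y(X_i)\big)+o_p(\tau_n).
\]
Given the $\sigma$-field $\cD$ of Lemma \ref{lem:ls}, the summands are independent, centered and bounded by $C\tau_n^2$. The vector $a$ is nonzero and orthogonal to $\iota$, so the conditional variance of $a'e_{W_i}$ is bounded away from zero. Lemma \ref{lem:ls} (i) and the Cauchy--Schwarz inequality give $\sum_il_{yi}^2\asymp\tau_n^2$. The conditional variance $\mathsf v$ of the sum is therefore of exact order $\tau_n^2$, and Lindeberg's theorem applies conditionally on $\cD$. Continuity of $K$ and consistency of $(\widehat K,\widehat q)$ give $\widehat{\mathsf v}/\mathsf v\to1$ in probability.
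\end{proof}

\section{Technical Assertions}\label{app:tech}

\begin{lem}\label{lem:ls}
Let Assumptions \ref{A:excl}, \ref{A:pos} and \ref{A:hold} hold, and let $nb^d/\log n\to\infty$. Let $\check k_y=\sum_il_{yi}e_{W_i}$ be the cubewise least squares estimator, $\check\nu$ its cofactor vector, and $\cD$ the $\sigma$-field generated by all $(D_i,X_i,Y_i)$. On an event in $\cD$ whose probability tends to one uniformly, the following hold.

(i) For each $x$ and $y$, at most $Cnb^d$ weights $l_{yi}(x)$ are nonzero. They sum to one and are bounded in absolute value by $C/(nb^d)$.

(ii) Given $\cD$, $\check k_y(x)$ has bias at most $Cb^\alpha$ and variance at most $C/(nb^d)$. Moreover, $\|\check k_y-k_y\|_\infty=O_p\big(b^\alpha+\sqrt{\log n/(nb^d)}\big)$.

(iii) If $b^\alpha\le Cn^{-1/2}$, then for every nonrandom $\psi\in L^2(\cX;\R^{J+1})$,
\[
\Ex\Big[\Big(\int\psi'(\check\nu-\nu)\Big)^2\Big|\cD\Big]\le C\|\psi\|^2/n .
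\]
\end{lem}
\begin{proof}
The subdensity $\varphi q_yf$ of $X$ on $\{D=1,Y=y\}$ lies between $c_0^3$ and $1/c_0$. On each cube, form the Gram matrix of the rescaled monomials and divide it by $nb^d$. Its expectation has eigenvalues bounded above and away from zero. By Bernstein's inequality and a union bound, so do all these matrices themselves, with probability tending to one. This gives (i).

Given $\cD$, the $e_{W_i}$ are independent, and for complete cases they have mean $k_{Y_i}(X_i)$. The weights reproduce polynomials, so (i) and a Taylor expansion give the bias and variance bounds. On each cube, the centered estimator is a polynomial with a fixed number of coefficients. Hoeffding's inequality for these coefficients and a union bound complete the proof of (ii).

Given $\cD$, the estimators for different $y$ and for different cubes are independent. The cofactor vector is multilinear in the columns. Hence $\bar\nu=\Ex[\check\nu|\cD]$ is the cofactor vector of their conditional means, $\|\bar\nu-\nu\|_\infty\le Cb^\alpha$, and $\Ex[|\check\nu(x)-\bar\nu(x)|^2|\cD]\le C/(nb^d)$. By the Cauchy--Schwarz inequality, $\int_Q\psi'\check\nu$ has conditional variance at most $Cn^{-1}\int_Q|\psi|^2$ for each cube $Q$. Summing over the cubes and adding the squared bias gives (iii).
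\end{proof}

\begin{lem}\label{lem:rough}
Let $\beta>0$, and let $m\ge1$ and $\ell\ge0$ be integers. For a sufficiently large even integer $\lambda$, the functions
\[
s_i(x)=\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ m)}\lambda^{-j\beta}\cos(2\pi\lambda^jx_1),\qquad i=1,\dots,m,
\]
belong to $C^\alpha$ for all $\alpha<\beta$ and have the following property. There is $c>0$ such that, for all axis-parallel cubes $Q\subset\cX$ of side $H$ and all polynomials $P_0,\dots,P_m$ of degree at most $\ell$,
\[
\Big\|P_0+\sum_{i=1}^ms_iP_i\Big\|_Q\ge cH^\beta\max_{0\le i\le m}\|P_i\|_Q .
\]
\end{lem}
\begin{proof}
The series converge in $C^\alpha$, because the $j$th cosine has norm $O(\lambda^{j\alpha})$. Let $F=P_0+\sum_is_iP_i$. Since $\|P_0\|_Q\le\|F\|_Q+C\max_{i\ge1}\|P_i\|_Q$, it suffices to prove the bound with the maximum over $i\ge1$. Normalize this maximum to one and let it be attained at $i$.

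Let $j\ge1$ be the smallest index with $j\equiv i$ and $t:=\lambda^{-j}/2\le H/\lambda$. Then $t\ge\lambda^{-m-1}H$. Let $\mathsf T$ be the shift by $t$ in $x_1$, and fix an integer $k>\ell+\beta$. We evaluate $(\mathsf T-1)^kF$ on the half $Q'$ of $Q$ on which $x_1$ is smaller. For $\lambda\ge2k$, its norm there is at most $C\|F\|_Q$. For polynomials of degree at most $\ell$, the norms $\|\cdot\|_Q$ and $\|\cdot\|_{Q'}$ are equivalent to the supremum norm on $Q$. The constants $c_1$ and $C$ below do not depend on $\lambda$.

The operator $(\mathsf T-1)^k$ annihilates $P_0$. It also annihilates every term with index $j'>j$, because the corresponding cosine is invariant under $\mathsf T$. The cosine with index $j$ changes sign under $\mathsf T$, so its term becomes
\[
(-1)^k\lambda^{-j\beta}\cos(2\pi\lambda^jx_1)\,(\mathsf T+1)^kP_i .
\]
Here $(\mathsf T+1)^kP_i=2^kP_i+O(t/H)$. An integration by parts gives $\|\cos(2\pi\lambda^jx_1)P_i\|_{Q'}^2=\|P_i\|_{Q'}^2/2+O(t/H)$. As $t/H\le1/\lambda$, this term has norm at least $c_1\lambda^{-j\beta}$ for large $\lambda$.

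For $j'<j$ we use the discrete Leibniz rule. At most $\ell$ differences can fall on the polynomial, and each difference of the cosine contributes a factor of at most $\pi\lambda^{j'-j}$. These terms therefore sum to at most
\[
C\sum_{j'<j}\lambda^{-j'\beta}\lambda^{(j'-j)(k-\ell)}\le C\lambda^{-j\beta}\sum_{l\ge1}\lambda^{-l(k-\ell-\beta)}\le\frac{c_1}2\lambda^{-j\beta}
\]
for large $\lambda$. Fixing such a $\lambda$, we obtain $\|F\|_Q\ge c\lambda^{-j\beta}\ge cH^\beta$.
\end{proof}

The last lemma records two classical facts in the form in which we use them.
\begin{lem}\label{lem:an}
(i) For every real cube $Q$ and bounded set $E\subset\mathbb C^d$ there is $C$ such that $\sup_E|P|\le C^{L+1}\|P\|_Q$ for all $L$ and all polynomials $P$ of degree at most $L$.

(ii) Let $\Omega\subset\mathbb C^d$ be open and connected, $O\subset\Omega\cap\R^d$ an open ball and $E\subset\Omega$ compact. There are $C$ and $\vartheta\in(0,1)$ such that every bounded holomorphic $F$ on $\Omega$ satisfies $\sup_E|F|\le C\|F\|_{L^2(O)}^\vartheta(\sup_\Omega|F|)^{1-\vartheta}$.
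\end{lem}
\begin{proof}
For (i), expand $P$ in products of Legendre polynomials. On bounded sets these grow at most exponentially in the degree.

For (ii), let $\sup_\Omega|F|=1$ and $\varepsilon=\|F\|_{L^2(O)}$. Take a polydisc in $\Omega$ with the same center as $O$, and shrink it by a small factor $\varrho\le1/2$. On the smaller polydisc, the Taylor polynomial of degree $L$ differs from $F$ by at most $\varrho^L$. By (i) and scaling, $|F|\le C_1^{L+1}(C_\varrho\varepsilon+\varrho^L)$ there, where $C_1$ does not depend on $\varrho$. Fix $\varrho<1/(2C_1)$ and let $L$ be a small multiple of $\log(1/\varepsilon)$. This gives $|F|\le C\varepsilon^\vartheta$ on the smaller polydisc. Hadamard's three circles theorem, applied on complex lines along a finite chain of balls, carries such a bound to $E$.
\end{proof}

\section{Extension to Smoothness in the Instrument}\label{app:ext}
With a continuous instrument, the first stage can also be smoother than the outcome equation as a function of $w$. This covers logit models with any H\"older index, including a linear one, at the price of a factor $n^{o(1)}$ in the rate.

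Let $Y$ be binary. Let $W\in[0,1]$ have density $r(w|x)$ given $X^*=x$, and density $k_y(w|x)$ given $X^*=x$ and $Y=y$. Let $p(w)$ be the vector of orthonormal Legendre polynomials on $[0,1]$ of degrees $L+1,\dots,M$, where $L$ is as in Theorem \ref{thm:sev} and $M=\lceil\log n\rceil$. Estimate $m_y(x)=\Ex[p(W)|X^*=x,Y=y]$ by $\widehat m_y(x)=\sum_il_{yi}(x)p(W_i)$, with $b\asymp n^{-1/(2\alpha+d)}$. Let $\widehat g(x)$ minimize $|(1-t)\widehat m_0(x)+t\,\widehat m_1(x)|$ over $t\in[0,1]$. This estimator uses only the high order terms in $W$, which are almost unrelated to $X^*$.

\begin{theo}\label{thm:ext}
Let Assumption \ref{A:excl} hold for an i.i.d.\ sample, with $\varphi\ge c_0$ and $c_0\le f\le1/c_0$. Let $k_y(w|\cdot)$ be bounded in $C^\alpha$ uniformly in $w$, for some $\alpha>0$. Suppose that
\[
\PP(Y=1|X^*=x,W=w)=\Lambda\big(h(x)+\theta(x)w\big),
\]
where $|h|\le1/c_0$ and $c_0\le|\theta|\le1/c_0$. Suppose also that each $r(\cdot|x)$ extends to an entire function with $|r(z|x)|\le A\exp(|z|^A)$ and $|r(z_x|x)|\ge c_0$ at the point $z_x=(\mathrm i\pi-h(x))/\theta(x)$. Then $\|\widehat g-g\|=O_p(n^\eta\delta_n)$ for every $\eta>0$.
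\end{theo}
The conditions on $r$ hold for a normal density truncated to $[0,1]$ whose mean and log variance are $C^\alpha$ functions of $x$. The estimator uses neither the normal nor the logistic form.

\begin{proof}
As in \eqref{eq:entire}, $r(\cdot|x)$ is within $n^{-1}$ of a polynomial of degree $L$. Hence $|(1-g)m_0+gm_1|=|\int p(w)r(w|x)\,dw|\le n^{-1}$. The argument for \eqref{eq:q} then gives
\[
|\widehat g-g|\,|m_1-m_0|\le2n^{-1}+2\max_y|\widehat m_y-m_y| .
\]
The proof of Lemma \ref{lem:ls} (i) and (ii) applies to each coordinate of $p$, which is bounded by $\sqrt{2M+1}$. Thus $\|\widehat m_y-m_y\|=O_p(M\delta_n)$. Since $L=o(\log n)$, it remains to show that $|m_1-m_0|\ge e^{-CL}$ uniformly in $x$.

The vector $m_1-m_0$ consists of the Legendre coefficients of degrees $L+1,\dots,M$ of
\[
\psi(w)=k_1(w|x)-k_0(w|x)=r(w|x)\,\frac{\Lambda(h+\theta w)-g}{g(1-g)} .
\]
Let $P$ be the projection of $\psi$ on the polynomials of degree at most $L$. The function $F(z)=(1+e^{-h-\theta z})(\psi(z)-P(z))$ is entire. By Lemma \ref{lem:an} (i), it is bounded by $e^{CL}$ on a fixed open disc that contains $[0,1]$ and the closure of the set of points $z_x$. Moreover, $|F(z_x)|=|r(z_x|x)|/(g(1-g))\ge4c_0$. Lemma \ref{lem:an} (ii) now gives $\|\psi-P\|\ge e^{-CL}$.

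On the other hand, $\psi$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. By Bernstein's theorem on polynomial approximation, its coefficients of degree above $M$ have norm at most $Ce^{-cM}$. This is $o(e^{-CL})$ because $L=o(M)$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bennett et al.(2022)]{Bennett} Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\bibitem[Breunig and Haan(2018)]{BH} Breunig, C. and P. Haan (2018). Nonparametric regression with selectively missing covariates. arXiv:1810.00411.
\bibitem[Breunig et al.(2018)]{BMS} Breunig, C., E. Mammen and A. Simoni (2018). Nonparametric estimation in case of endogenous selection. \emph{Journal of Econometrics} 202.
\bibitem[Chatterjee and Carroll(2005)]{CC} Chatterjee, N. and R. J. Carroll (2005). Semiparametric maximum likelihood estimation exploiting gene-environment independence in case-control studies. \emph{Biometrika} 92.
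\bibitem[Chen et al.(2026)]{CSX} Chen, H., D. Simchi-Levi and R. Xiong (2026). AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061.
\bibitem[Chen and Reiss(2011)]{CR} Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27.
\bibitem[Datta and Stein(2025)]{DS} Datta, A. and M. L. Stein (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.
\bibitem[D'Haultf{\oe}uille(2010)]{DH} D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154.
\bibitem[Ding and Geng(2014)]{DG} Ding, P. and Z. Geng (2014). Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. \emph{Statistics in Medicine} 33.
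\bibitem[Dupont and Scott(1980)]{DuS} Dupont, T. and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Mathematics of Computation} 34.
\bibitem[Evans and Didelez(2015)]{ED} Evans, R. J. and V. Didelez (2015). Recovering from selection bias using marginal structure in discrete models. \emph{UAI Workshop on Advances in Causal Inference}.
\bibitem[Fan and Truong(1993)]{FT} Fan, J. and Y. K. Truong (1993). Nonparametric regression with errors in variables. \emph{Annals of Statistics} 21.
\bibitem[Gin\'e and Nickl(2010)]{GN} Gin\'e, E. and R. Nickl (2010). Confidence bands in density estimation. \emph{Annals of Statistics} 38.
\bibitem[Hunt et al.(1992)]{HSY} Hunt, B. R., T. Sauer and J. A. Yorke (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the American Mathematical Society} 27.
\bibitem[Li et al.(2023)]{LMT} Li, W., W. Miao and E. Tchetgen Tchetgen (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society, Series B} 85.
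\bibitem[Lucas and Kanade(1981)]{LK} Lucas, B. D. and T. Kanade (1981). An iterative image registration technique with an application to stereo vision. \emph{Proceedings of IJCAI}.
\bibitem[Miao and Tchetgen Tchetgen(2018)]{MT} Miao, W. and E. Tchetgen Tchetgen (2018). Identification and inference with nonignorable missing covariate data. \emph{Statistica Sinica} 28.
\bibitem[Newey and Robins(2018)]{NR} Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Paciorek(2010)]{Pac} Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statistical Science} 25.
\bibitem[Prentice and Pyke(1979)]{PP} Prentice, R. L. and R. Pyke (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66.
\bibitem[Stone(1982)]{Stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10.
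\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Yang et al.(2019)]{YWD} Yang, S., L. Wang and P. Ding (2019). Causal inference with confounders missing not at random. \emph{Biometrika} 106.
\bibitem[Zuo et al.(2026)]{ZWY} Zuo, S., Y. Wang and F. Yang (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.
\end{thebibliography}
\end{document}
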